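# Spectral Multilevel Subsampling and the Minimal Cost of Functional Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Massive functional data are costly because there are many curves and because each curve has many values. We determine, up to constants, how many values must be read to fit a functional linear or logistic regression with worst-case prediction risk $\epsilon$. The slope lies in a Sobolev ball of integer order $q$. The curves have bounded kurtosis and Hölder smoothness $\nu$ in fourth mean, and their covariance is otherwise unknown. For exact readings the answer is $\epsilon^{-1-\max\{1/(2\nu+1),\,2/(2q+2\nu+1)\}}$, multiplied by $\log^2(1/\epsilon)$ exactly when $\nu=q-1/2$. Measurement error of variance $\sigma^2\le1$ adds $\sigma^2\epsilon^{-2}$. The lower bound covers every sequential subsampling rule, even when all responses are seen for free. For known $q$, $\nu$ and $\sigma$, it is attained by a design fixed in advance, with computing time proportional to the number of readings. The design reads a few curves finely and many curves coarsely. Any method that spends equal effort on each selected curve is polynomially more expensive.

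*Keywords:* Functional regression; Minimax risk; Penalized B-spline; Randomized quadrature; Subsampling

## 1. Introduction

A functional data set can be large in two directions: the number of subjects and the number of measurements on each. Every value that an algorithm uses must first be read. The basic question about subsampling such data is therefore how much must be read to reach a given accuracy, and whether the rest of the computation can be made equally cheap.

For scalar covariates, subsampling means choosing subjects. They may be chosen by leverage scores (Ma et al., 2015), by extreme covariate values (Wang et al., 2019), or with probabilities that involve the response (Fithian and Hastie, 2014; Wang et al., 2018). Liu et al. (2021) carried the last approach to functional linear and generalized linear models with their functional L-optimality subsampling (FLoS) method. Yan et al. (2022) treated functional quantile regression. These methods optimize the probabilities for one weighted estimator, and they integrate every curve against a spline basis in order to compute those probabilities. They leave open what an arbitrary algorithm can achieve at a given cost.

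A second literature takes the observation scheme as given. Crambes et al. (2009) and Cai and Yuan (2012) found the minimax prediction rate for densely or fully observed curves, and Zhou et al. (2023) studied discrete observations. The closest work is that of Yan and Yao (2026). They obtain minimax rates for the linear model when all curves have comparable numbers of noisy measurements at independent random times. Their rates depend on the spectrum of the covariance relative to the penalty. We instead optimize the design and take the worst case over covariances, so neither result contains the other.

In this paper an algorithm may see all responses and then read any curve at any time point, in any adaptive order. We prove four things under the assumptions of Section 2.

1. The minimax risk is determined up to constants for all sample sizes $n$, budgets $T\ge2$ and noise levels $\sigma\in[0,1]$. Once $q>\nu+1/2$, further smoothness of the slope no longer reduces the order of the cost.
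2. A non-adaptive method, which we call spectral multilevel subsampling (SMS), attains this risk in $O(T)$ operations. It needs neither a lower bound on the covariance eigenvalues nor a condition on the eigenfunctions.
3. Adaptive and response-dependent selection improve the worst-case risk by at most a constant factor.
4. Reading all selected curves with equal effort gives a strictly worse exponent. For $q=2$ and curves as rough as Brownian motion, SMS reaches the full-data rate with $O(n^{9/7})$ exact readings. Reading the selected curves completely on a fixed grid requires order $n^{13/7}$.

Several ingredients are borrowed. The randomized quadrature goes back to Bakhvalov (1959) and Haber (1966). Independent partial views of one covariate were used to debias gradients by Cesa-Bianchi et al. (2011) and Hazan and Koren (2012). Combining resolutions is the principle of multilevel Monte Carlo (Giles, 2008), which Jin et al. (2022) applied to operator learning. Our levels, however, do not form a telescoping sum. Each estimates the whole score and is retained only on one spectral band of a pilot covariance. This construction and the matching lower bounds are the main contributions.

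Section 2 sets out the model and the main theorem. Section 3 describes the SMS method, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are in the appendices.

## 2. Preliminary

### 2.1. Functional Generalized Linear Model

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ is a jointly measurable process on $[0,1]$ and
$$E(Y\mid X)=\psi(\langle X,\beta\rangle),\qquad \langle X,\beta\rangle=\int_0^1X(t)\beta(t)\,dt .$$
The function $\psi$ is known, and $X$ need not be centered. Let $\|\cdot\|$ be the $L^2$ norm, and put
$$\|f\|_W^2=\|f\|^2+\|f^{(q)}\|^2,\qquad \|f\|_\Gamma^2=E\langle X,f\rangle^2,\qquad \|U\|_{(k)}=(E|U|^k)^{1/k}.$$
The prediction loss of an estimator is $\|\widehat\beta-\beta\|_\Gamma^2$.

### 2.2. Subsampling Procedures and Their Cost

A *reading* at $(i,t)$ returns $x_i(t)+\sigma e$, where $e$ is a fresh standard normal variable and $\sigma\in[0,1]$ is known. The case $\sigma=0$ describes looking up a stored value.

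A *procedure with budget $T$* first sees $y_1,\dots,y_n$. It then makes at most $T$ readings, each chosen using everything seen so far and independent randomness. Finally it returns any estimator $\widehat\beta$. A curve is *opened* if it is read at least once. Every algorithm that accesses the curves through their values and runs in time $T$ is such a procedure.

### 2.3. The Minimax Risk

Fix an integer $q\ge1$ and numbers $\nu>0$ and $C_0\ge3$. Let $\ell=\lceil\nu\rceil-1$.

**Assumption 1.** $\|\beta\|_W\le1$.

**Assumption 2.** The map $t\mapsto X(t)$ into $L^4(P)$ is $\ell$ times differentiable, with $\|X(t)\|_{(4)}\le C_0$ and
$$\|X^{(\ell)}(t)-X^{(\ell)}(t')\|_{(4)}\le C_0|t-t'|^{\nu-\ell}.$$
Moreover, $E\langle X,f\rangle^4\le C_0\|f\|_\Gamma^4$ for all $f\in L^2$.

**Assumption 3.** $E\{Y-E(Y\mid X)\}^4\le C_0$. The function $\psi$ is twice continuously differentiable, $\psi'>0$, and $\psi'$ and $\psi''$ are bounded.

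**Remark 1.** Brownian motion satisfies Assumption 2 with $\nu=1/2$. The kurtosis condition is that of Cai and Yuan (2012). Assumption 3 covers linear and logistic regression.

We do not use the condition of Liu et al. (2021) that the Gram matrix of the B-spline integrals $\langle x_i,N_j\rangle$ has smallest eigenvalue at least $c/K$, where $K$ is the number of knots. By Cauchy–Schwarz, $\sum_j\langle x_i,N_j\rangle^2\le C\|x_i\|^2/K$. That eigenvalue is therefore $O_p(K^{-2})$, and the problem has to be treated as ill-posed.

Throughout, $c$, $C$, $\epsilon_0$ and the constants in $\asymp$ are positive and depend only on $(q,\nu,\psi,C_0)$. Put
$$a=2\nu+1,\qquad b=2q+2\nu+1 .$$
Let $\mathcal R(n,T,\sigma)=\inf\sup E\|\widehat\beta-\beta\|_\Gamma^2$. The infimum is over procedures with budget $T$, and the supremum is over laws satisfying Assumptions 1–3.

**Theorem 1.** *For all $n\ge1$, $T\ge2$ and $\sigma\in[0,1]$,*
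$$\mathcal R(n,T,\sigma)\asymp n^{-b/(b+1)}+\frac{\sigma}{\sqrt T}+
\begin{cases}
T^{-b/(b+2)},&\nu>q-1/2,\\
\{(\log T)^2/T\}^{a/(a+1)},&\nu=q-1/2,\\
T^{-a/(a+1)},&\nu<q-1/2.
\end{cases}$$

The first term is the full-data rate of Crambes et al. (2009). It is convenient to invert the rates, so we define
$$n_\epsilon=\epsilon^{-1-1/b},\qquad
T_\epsilon=\frac{\sigma^2}{\epsilon^{2}}+\begin{cases}
\epsilon^{-1-2/b},&a>2q,\\
\epsilon^{-1-1/a}\log^2(1/\epsilon),&a=2q,\\
\epsilon^{-1-1/a},&a<2q.
\end{cases}\tag{1}$$
Theorem 1 says that risk $\epsilon$ takes order $n_\epsilon$ subjects and order $T_\epsilon$ readings, and that both can be achieved at once.

## 3. The SMS Method

### 3.1. Subsample Score

Let $\mathcal S_k$ be the space of splines of degree $p=\max(q,\ell)$ on $k$ equal intervals, and let $P_k$ be the $L^2$ projection onto it. For a target risk $\epsilon$ we work in $\mathcal S_K$, with $K=\lceil\epsilon^{-1/(b-1)}\rceil$. Define self-adjoint operators $G$ and $D$ on $\mathcal S_K$ by
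$$\langle Gf,f\rangle=\|f\|_\Gamma^2,\qquad \langle Df,f\rangle=\|f\|_W^2 .$$
For a positive operator $H$, write $\|f\|_H^2=\langle Hf,f\rangle$.

To summarize a curve at *resolution* $m$, split $[0,1]$ into $m$ equal cells. Read the curve at $\ell+1$ equally spaced interior points of each cell, and let $\widetilde X$ be the piecewise polynomial of degree $\ell$ through these readings. In each cell $k$, take one more reading $W_k$ at an independent uniform point $U_k$. Define $Z\in\mathcal S_K$ by
$$\langle Z,f\rangle=\langle\widetilde X,f\rangle+\frac1m\sum_{k=1}^m\{W_k-\widetilde X(U_k)\}f(U_k),\qquad f\in\mathcal S_K .\tag{2}$$

**Lemma 1.** *Under Assumption 2, $E(\langle Z,f\rangle\mid X)=\langle X,f\rangle$. With $\omega_m=m^{-a}+\sigma^2/m$ and $V(f)=\operatorname{Var}(\langle Z,f\rangle\mid X)$,*
$$\|V(f)\|_{(2)}\le C\omega_m\|f\|^2,\qquad E\langle Z-X,f\rangle^4\le C(1+K/m)\,\omega_m^2\|f\|^4 .$$

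Repeating the construction on the same curve gives a conditionally independent copy $Z'$. The subject's score at a candidate slope $f$ is
$$g(f)=\{\psi(\langle Z,f\rangle)-Y\}\,Z' .\tag{3}$$
It costs $2(\ell+2)m$ readings.

### 3.2. Optimal Subsample Sizes

By Lemma 1, a coarse reading adds variance of order at most $\omega_m$ in each direction. This is harmless wherever the curves already have at least that much variance. Directions of smaller variance need finer readings. However, the roughness penalty leaves few effective parameters among those directions, so they need fewer subjects.

Let $v_j=2^j\epsilon$, and let $J$ be the largest integer with $v_J\le\min(\epsilon^{a/b},\epsilon^{1/2})$. For $0\le j\le J$, set
$$m_j=\lceil v_j^{-1/a}+\sigma^2/v_j\rceil,\qquad u_j=\min\{(j+1)^2,\ (J-j+1)^2,\ J+1\},$$
$$d_j=2^{j/(2q)}\quad(j<J),\qquad d_J=\epsilon^{-1/b}.$$
Then $\omega_{m_j}\le2v_j$ and $\sum_ju_j^{-1}\le5$. The number $d_j$ will bound the effective dimension of band $j$, up to a constant.

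For a constant $\tau\in(0,1)$, the method runs $\bar r=\lceil\tau^{-1}\log(1/\epsilon)\rceil$ rounds. In round $r$, level $j$ uses
$$L_{jr}=\lceil u_jd_j/\epsilon_r\rceil\ \text{ subjects},\qquad\text{where }\ \epsilon_r=\epsilon(1-\tau/2)^{r-\bar r}.$$
The constants $C_1,\dots,C_4,\gamma,\tau$ are chosen in Appendix A and depend only on $(q,\nu,\psi,C_0)$.

> **Algorithm 1. The SMS algorithm**
>
> - **Step 1.** Let $k_0$ be the least positive integer with $2^{k_0}\epsilon\ge C_1$, and put $A_{k_0}=2^{k_0}\epsilon I$. For $k=k_0-1,\dots,0$, summarize $L_0=\lceil C_3K\log(1/\epsilon)\rceil$ new curves at resolution $m_0$, and set
> $$A_k=2^k\epsilon I+\frac1{L_0}\sum_{i=1}^{L_0}Z_i\otimes Z_i\,\mathbf 1\{\langle A_{k+1}^{-1}Z_i,Z_i\rangle\le C_2K\}.$$
> - **Step 2.** Put $A=A_0$ and $H=A+\epsilon D$. Let $\Pi_j$ be the spectral projection of $A$ for $[v_j,v_{j+1})$ when $j<J$, and for $[v_J,\infty)$ when $j=J$.
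> - **Step 3.** Start from $f_0=0$. In round $r$, let $\bar g_{jr}$ be the average of $g(f_{r-1})$ over $L_{jr}$ new subjects at resolution $m_j$. Let $f_r$ be the projection, in the norm $\|\cdot\|_H$, of
> $$f_{r-1}-\gamma H^{-1}\Big(\sum_{j=0}^J\Pi_j\bar g_{jr}+\epsilon Df_{r-1}\Big)$$
> onto $\mathcal B=\{f\in\mathcal S_K:\|f\|_W\le C_4\}$.
> - **Step 4.** Return $\widehat\beta_{\rm SMS}=f_{\bar r}$.

Since $A\succeq\epsilon I$, the projections $\Pi_j$ sum to the identity. All subjects and time points can be drawn before any data are seen. The successive refinement in Step 1 is in the spirit of Li et al. (2013), and growing batches as in Step 3 were analyzed by Friedlander and Schmidt (2012).

### 3.3. Risk and Computing Time of $\widehat\beta_{\rm SMS}$

A reading, a random draw, an arithmetic operation and an evaluation of $\psi$ each count as one operation. An eigendecomposition or a projection onto an ellipsoid in $\mathcal S_K$ counts as $O(K^3)$ operations. Extra logarithmic factors in this last count would not change the result.

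**Theorem 2.** *Under Assumptions 1–3, for $\epsilon\le\epsilon_0$, Algorithm 1 uses at most $Cn_\epsilon$ subjects, $CT_\epsilon$ readings and $CT_\epsilon$ operations, and*
$$E\|\widehat\beta_{\rm SMS}-\beta\|_\Gamma^2\le C\epsilon .$$

**Remark 2.** Suppose that $\sigma=0$ and that the curves are stored only on an equispaced grid of at least $\epsilon^{-1/(2\nu)}$ points. Theorem 2 still holds when readings are obtained by local interpolation; see Appendix A.5. By Theorem 4(ii), no fixed grid of smaller order allows worst-case risk $\epsilon$.

## 4. Lower Bounds for Subsampling

### 4.1. Arbitrary Procedures

**Theorem 3.** *Let $\psi$ satisfy Assumption 3 and let $\epsilon\le\epsilon_0$. Suppose that a procedure opens at most $cn_\epsilon$ curves or makes at most $cT_\epsilon$ readings. Then, for any $n$, its maximal risk under Assumptions 1–3 is at least $c\epsilon$.*

*The bound holds with a known centered Gaussian law for $X$, depending on $\epsilon$, and with $Y=\psi(\langle X,\beta\rangle)$ plus an independent logistic error. For the logit link it also holds with binary $Y$.*

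**Remark 3.** The three cases of (1) have different causes. When $a>2q$, the difficulty is to estimate $\epsilon^{-1/b}$ local features, each of which must be read separately. When $a<2q$, it is to estimate one coefficient whose covariate is a small integral of a rough curve. When $a=2q$, all intermediate scales are equally hard. There are order $\log(1/\epsilon)$ of them, they share the permitted risk, and Lemma 5 shows that a reading effectively serves only a bounded number of them. This produces the squared logarithm.

### 4.2. Procedures with One Resolution

**Theorem 4.** *Suppose that a procedure opens at most $L$ curves and reads each at most $m$ times.*

*(i) Its maximal risk under Assumptions 1–3 is at least $c\{L^{-b/(b+1)}+(Lm^a)^{-1/2}\}$. Hence maximal risk at most $\epsilon$ requires*
$$Lm\ge c\,\epsilon^{-1-1/a-(a-1)/(ab)} .$$

*(ii) If all readings lie on one non-random grid of $m$ points, the maximal risk is also at least $cm^{-2\nu}$. Hence maximal risk at most $\epsilon$ requires $Lm\ge c\,\epsilon^{-1-1/b-1/(2\nu)}$.*

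The exponent in (i) exceeds $1+1/a$ by $2\nu/(ab)$ and exceeds $1+2/b$ by $(2q-1)/(ab)$. For exact readings, equal effort is therefore polynomially suboptimal for every $q$ and $\nu$, whatever the selection probabilities. The table gives the orders for $q=2$, $\nu=1/2$ and $\sigma=0$.

| Design | Readings for risk $\epsilon$ | Readings for the full-data rate |
|---|---|---|
| Selected curves read on a whole fixed grid | at least $\epsilon^{-13/6}$ | at least $n^{13/7}$ |
| Equal effort, arbitrary time points | at least $\epsilon^{-19/12}$ | at least $n^{19/14}$ |
| SMS (optimal) | $\epsilon^{-3/2}$ | $n^{9/7}$ |

## 5. Conclusions and Discussion

We have found the order of both the reading cost and the computing time of minimax prediction under Assumptions 1–3. The order depends on how the readings are distributed within and across curves. Data-dependent selection of subjects cannot improve it.

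These are worst-case statements, and particular covariances may be cheaper. The lower bounds use response laws with bounded score, so they do not rule out gains from response-dependent selection when the errors are known to be Gaussian. The exponential link is not covered. The algorithm uses $q$, $\nu$ and $\sigma$, and we have neither optimized its constants nor studied it numerically. Adaptation to these parameters, and the extension to images and functional responses, remain open.

## Appendix A. Proofs for Section 3

### A.1. Spline facts

We use the following standard facts (Schumaker, 1981, Chapters 4 and 6). For $f\in\mathcal S_k$, we have $\|f\|_W\le Ck^q\|f\|$ and $\|f\|_\infty^2\le Ck\|f\|^2$. There is a linear map $Q_k$ into $\mathcal S_k$ that reproduces polynomials of degree $p$ and satisfies
$$|Q_kf(t)|\le Ck\int_{|u-t|\le C/k}|f(u)|\,du,\qquad k^q\|f-Q_kf\|+\|Q_kf\|_W\le C\|f\|_W .$$
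Apply the inverse inequality to $P_kf-Q_kf$, and apply the local bound to $X$ minus its Taylor polynomial at $t$. This gives
$$\|f-P_kf\|\le Ck^{-q}\|f\|_W,\qquad \|P_kf\|_W\le C_4\|f\|_W,\qquad E\|X-P_kX\|^2\le Ck^{-2\nu},\tag{4}$$
which fixes $C_4$.

Put $\beta^\circ=P_K\beta\in\mathcal B$. Since $\langle X,\beta-\beta^\circ\rangle=\langle X-P_KX,\beta-\beta^\circ\rangle$,
$$\|\beta-\beta^\circ\|_\Gamma^2\le CK^{-2\nu-2q}\le C\epsilon .\tag{5}$$

Let $\lambda_k(\cdot)$ denote the $k$th largest eigenvalue. The first bound in (4) gives $\|f\|\le Ck^{-q}\|f\|_W$ for $f\perp\mathcal S_k$. The last gives $\sum_{i>k+p}\lambda_i(G)\le Ck^{-2\nu}$. By the min–max principle and the monotonicity of the eigenvalues,
$$\lambda_k(D^{-1})\le Ck^{-2q},\qquad \lambda_k(G)\le Ck^{-a}.\tag{6}$$

### A.2. Proof of Lemma 1

Taylor's formula in $L^4(P)$ gives $\|X(t)-\widetilde X(t)\|_{(4)}\le C(m^{-\nu}+\sigma)$. Given $(X,\widetilde X)$, the summands in (2) are independent, and (2) has mean $\langle X,f\rangle$. Its conditional variance is at most
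$$\widetilde V=m^{-1}\int\{(X-\widetilde X)^2+\sigma^2\}f^2 .$$
Minkowski's inequality gives $\|\widetilde V\|_{(2)}\le C\omega_m\|f\|^2$. The first bound follows because $V(f)\le E(\widetilde V\mid X)$.

The conditional fourth central moment is at most
$$3\widetilde V^2+Cm^{-3}\int\{(X-\widetilde X)^4+\sigma^4\}f^4 .$$
Take expectations and use $\int f^4\le CK\|f\|^4$. ∎

### A.3. The pilot and the combined score

**Lemma 2.** *For suitable $C_1,C_2,C_3$, with probability at least $1-\epsilon$,*
$$\tfrac12(G+\epsilon I)\preceq A\preceq C(G+\epsilon I).\tag{7}$$

*Proof.* Let $\Sigma=E(Z\otimes Z)$ at resolution $m_0$, and let $\Sigma_k=\Sigma+2^k\epsilon I$. Since $K\le2m_0$, Lemma 1 and the kurtosis condition give
$$G\preceq\Sigma\preceq G+C\epsilon I,\qquad E\langle Z,f\rangle^4\le C\langle\Sigma_kf,f\rangle^2 .$$
We show by downward induction that $\frac12\Sigma_k\preceq A_k\preceq2\Sigma_k$. This holds at $k_0$ if $C_1$ bounds the norm of $\Sigma$.

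Suppose that it holds at $k+1$, and condition on $A_{k+1}$. Then $\frac12\Sigma_k\preceq A_{k+1}\preceq4\Sigma_k$. By Markov's inequality, a term is discarded with probability at most $2(K+p)/(C_2K)$. For large $C_2$, Cauchy–Schwarz then gives $\frac34\Sigma_k\preceq EA_k\preceq\Sigma_k$.

Retained terms satisfy $\|\Sigma_k^{-1/2}Z_i\|^2\le4C_2K$. The normalized summands $\Sigma_k^{-1/2}Z_i\otimes\Sigma_k^{-1/2}Z_i$, with their indicators, thus have norm and matrix variance $O(K)$. The matrix Bernstein inequality (Tropp, 2012) gives
$$P\big\{\|\Sigma_k^{-1/2}(A_k-EA_k)\Sigma_k^{-1/2}\|_{\rm op}>1/4\big\}\le2(K+p)e^{-cL_0/K}\le\epsilon^2$$
for large $C_3$. A union bound over the $O(\log(1/\epsilon))$ steps completes the proof. ∎

Now condition on a pilot that satisfies (7). Define
$$F(f)=E\big[\{\psi(\langle X,f\rangle)-\psi(\langle X,\beta\rangle)\}P_KX\big].$$

**Lemma 3.** *Given the past, with $f_{r-1}=f\in\mathcal B$, the combined score $\widehat g=\sum_j\Pi_j\bar g_{jr}$ satisfies*
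$$\|E\widehat g-F(f)\|_{H^{-1}}^2\le C\epsilon,\qquad E\|\widehat g-E\widehat g\|_{H^{-1}}^2\le C\epsilon_r .$$

*Proof.* Let $g_j$ be the score (3) at resolution $m_j$. Given $X$, the variables $Y$, $Z$ and $Z'$ are independent. Expand $\psi$ around $\langle X,f\rangle$. The linear term has conditional mean zero, so for $h\in\mathcal S_K$,
$$|\langle Eg_j-F(f),h\rangle|\le CE\{V(f)|\langle X,h\rangle|\}\le Cv_j\|h\|_A .$$
Since $\sum_j\Pi_j=I$ and $\|\Pi_jh\|_A\le\|h\|_A\le\|h\|_H$,
$$|\langle E\widehat g-F(f),h\rangle|\le C\sum_jv_j\|h\|_H\le C\sqrt\epsilon\,\|h\|_H .$$
This is the first claim.

For the second, conditional independence gives
$$E\langle g_j,h\rangle^2=E\Big[E\big\{(\psi(\langle Z,f\rangle)-Y)^2\mid X\big\}\,\big\{\langle X,h\rangle^2+V(h)\big\}\Big].$$
The first factor is at most $C\{V(f)+\langle X,f-\beta\rangle^2+\operatorname{Var}(Y\mid X)\}$, which is bounded in $L^2(P)$. Cauchy–Schwarz, the kurtosis condition and Lemma 1 therefore give $E(g_j\otimes g_j)\preceq C(A+v_jI)$. Because $v_j\Pi_j\preceq\Pi_jA$ and the levels are independent,
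$$E\|\widehat g-E\widehat g\|_{H^{-1}}^2\le C\sum_jL_{jr}^{-1}\operatorname{tr}(H^{-1}\Pi_jA).\tag{8}$$

For $j<J$ we have both $\Pi_jA\preceq H$ and $\Pi_jA\preceq2v_jI$. Since $H\succeq\epsilon D$, (6) gives
$$\operatorname{tr}(H^{-1}\Pi_jA)\le\sum_k\min(1,C2^jk^{-2q})\le Cd_j .$$
For $j=J$, combine Weyl's inequality $\lambda_{2k-1}(A^{1/2}D^{-1}A^{1/2})\le\lambda_k(A)\lambda_k(D^{-1})$ with (6) and (7). This gives
$$\operatorname{tr}(H^{-1}\Pi_JA)\le\operatorname{tr}(H^{-1}A)\le\sum_k\min\{1,C\epsilon^{-1}(k^{-a}+\epsilon)k^{-2q}\}\le Cd_J .$$
Thus (8) is at most $C\epsilon_r\sum_ju_j^{-1}\le C\epsilon_r$. ∎

### A.4. Proof of Theorem 2

*Risk.* Let $\delta_r=f_r-\beta^\circ$. Then $F(f_{r-1})-F(\beta^\circ)=G_r\delta_{r-1}$, where, with the past held fixed,
$$\langle G_rh,h\rangle=E\Big[\langle X,h\rangle^2\int_0^1\psi'(\langle X,\beta^\circ+u\delta_{r-1}\rangle)\,du\Big].$$
Clearly $G_r\preceq CG$. For a large constant $R$, Cauchy–Schwarz and the kurtosis condition give $E[\langle X,h\rangle^2\mathbf 1\{\|X\|>R\}]\le\frac12\|h\|_\Gamma^2$. On $\{\|X\|\le R\}$ the argument of $\psi'$ is bounded, so $G_r\succeq cG$.

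By (7) and $I\preceq D$, we can therefore choose constants $\gamma>0$ and $\tau\in(0,1)$ with
$$\tau H\preceq\gamma(G_r+\epsilon D)\preceq H .$$
The map $I-\gamma H^{-1}(G_r+\epsilon D)$ then has norm at most $1-\tau$ with respect to $\|\cdot\|_H$.

By (5) and $\|\beta^\circ\|_W\le C_4$, we have $\|F(\beta^\circ)+\epsilon D\beta^\circ\|_{H^{-1}}\le C\sqrt\epsilon$. Projection onto $\mathcal B$ does not increase the distance to $\beta^\circ$. Lemma 3 now yields
$$E(\|\delta_r\|_H^2\mid\text{past})\le\{(1-\tau)\|\delta_{r-1}\|_H+C\sqrt\epsilon\}^2+C\epsilon_r\le(1-\tau)\|\delta_{r-1}\|_H^2+C\epsilon_r .$$
Since $\|\delta_0\|_H\le C$,
$$E\|\delta_{\bar r}\|_H^2\le C(1-\tau)^{\bar r}+C\epsilon\sum_{k\ge0}\Big(\frac{1-\tau}{1-\tau/2}\Big)^k\le C\epsilon .$$
With (5) and $G\preceq2H$, this bounds the risk on the event (7). Off that event the loss is at most $C$, because $f_{\bar r}\in\mathcal B$. Lemma 2 completes the risk bound.

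*Subjects.* The definition of $J$ gives $d_j\le2^{-(J-j)/(2q)}d_J$. Hence $\sum_ju_jd_j\le Cd_J$. Also $\sum_rL_{jr}\le Cu_jd_j/\epsilon$, including rounding. The pilot uses $O\{K\log^2(1/\epsilon)\}=O(1/\epsilon)$ subjects. The total is $O(n_\epsilon)$.

*Readings.* Including the pilot, their number is at most
$$C\epsilon^{-1}\sum_ju_jd_j\,(v_j^{-1/a}+\sigma^2/v_j).$$
For $j<J$ we have $d_jv_j^{-1/a}=\epsilon^{-1/a}2^{j\{1/(2q)-1/a\}}$. There are three cases for $\sum_ju_jd_jv_j^{-1/a}$.

- If $a<2q$, these terms decrease geometrically, and $u_j\le(j+1)^2$. The top term is $O(\epsilon^{-1/b-1/(2a)})$, and $b>2a$. The sum is $O(\epsilon^{-1/a})$.
- If $a=2q$, then $d_jv_j^{-1/a}=O(\epsilon^{-1/a})$ for all $j\le J$, and $\sum_ju_j\le(J+1)^2$. The sum is $O\{\epsilon^{-1/a}\log^2(1/\epsilon)\}$.
- If $a>2q$, the terms increase geometrically to at most $d_Jv_J^{-1/a}=O(\epsilon^{-2/b})$, and $u_j\le(J-j+1)^2$. The sum is $O(\epsilon^{-2/b})$.

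For the noise part, $d_j/v_j=\epsilon^{-1}2^{-j\{1-1/(2q)\}}$ when $j<J$. Also $d_J/v_J\le2/\epsilon$, because $1/b+\max(a/b,1/2)<1$. So $\sum_ju_jd_j/v_j\le C/\epsilon$, and the total is $O(T_\epsilon)$.

*Operations.* Once per batch, integrate $f_{r-1}$ against the local Lagrange polynomials, in $O(m_j+K)$ operations. Each $\langle Z,f_{r-1}\rangle$ then takes $O(m_j)$ operations, since only $p+1$ B-splines are nonzero at a point. The weighted sum of the $Z'$ is accumulated in Lagrange and B-spline coordinates, at $O(m_j)$ operations per subject. It is converted to orthonormal coordinates once per batch, in $O(m_j+K^2)$ operations. Each pilot curve takes $O(m_0+K^2)$ operations.

The total is $O\{T_\epsilon+K^3\log^2(1/\epsilon)\}$. Since $b>3$, we have $3/(b-1)<1+2/b$, while $T_\epsilon\ge\epsilon^{-1-2/b}$ in all cases. The second term is therefore polynomially smaller than the first. ∎

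### A.5. Proof of Remark 2

Let $\bar X$ be a local polynomial interpolant of degree $\ell$ of the stored values. One value of $\bar X$ costs $\ell+1$ look-ups, and $\|\bar X(t)-X(t)\|_{(4)}\le C\sqrt\epsilon$.

Since $\sqrt\epsilon\le C\min(m_0^{-\nu},K^{-\nu})$, the approximation bounds used above hold for $\bar X$ at all $m\le m_0$ and $k\le K$. The kurtosis condition also holds, because each $\langle\bar X,f\rangle$ is an $L^4$ limit of variables $\langle X,h\rangle$.

Run the proof with covariate $\bar X$ and true mean $\psi(\langle X,\beta\rangle)$. This adds $O(\sqrt\epsilon)$ to $\|F(\beta^\circ)\|_{H^{-1}}$. Returning to the loss for $X$ at most doubles the loss and adds $O(\epsilon)$. ∎

## Appendix B. Proofs for Section 4 and of Theorem 1

### B.1. A bound for adaptive procedures

Both response laws in Theorem 3 have a positive density $\pi(y\mid\eta)$, where $\eta$ is the linear predictor. The first two $\eta$-derivatives of $\log\pi$ are bounded uniformly in $(y,\eta)$. We scale the logistic error to have fourth moment one, so Assumption 3 holds.

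Let $X$ be centered Gaussian and satisfy Assumption 2. Choose $f_1,\dots,f_d$ such that the variables $\langle X,f_k\rangle$ are independent, with variances $\alpha_k^2>0$ and $s^2=\sum_k\alpha_k^2\le1$. Suppose that $\beta_\theta=\sum_k\theta_kf_k$ satisfies Assumption 1 for every $\theta\in\{-1,1\}^d$.

For a finite list $\mathcal T$ of times, define
$$\mathcal I_k(\mathcal T)=\operatorname{Var}\big\{E(\langle X,f_k\rangle\mid\text{readings of }X\text{ at }\mathcal T)\big\}.$$
This is computed under the Gaussian law, without the response. Let $\mathcal T_i$ be the random list of times at which the procedure reads curve $i$.

**Lemma 4.** *There is $c_*>0$ with the following property. Suppose that a procedure always opens at most $L$ curves, and that always*
$$Ls^4\le c_*,\qquad \sum_i\sum_k\alpha_k^2\,\mathcal I_k(\mathcal T_i)\le c_*s^2 .\tag{9}$$
*Then $\max_\theta E_\theta\|\widehat\beta-\beta_\theta\|_\Gamma^2\ge s^2/4$.*

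*Proof.* For every $\theta$, the variable $\eta=\langle X,\beta_\theta\rangle$ is $N(0,s^2)$. The law of the responses therefore does not depend on $\theta$. Given the responses, the curves are independent. Given $Y=y$, a curve has density $w=\pi(y\mid\eta)/E\pi(y\mid\eta)$ with respect to its Gaussian law.

*Reduction to a Gaussian shift.* Let $S(y)=\partial_\eta\log\pi(y\mid0)$. Define a second model with the same law of the responses, but with conditional density
$$\widetilde w=\exp\{S(y)\eta-S(y)^2s^2/2\}.$$
Taylor expansion and Jensen's inequality give $|\log E\{\pi(y\mid\eta)/\pi(y\mid0)\}|\le Cs^2$. Hence, uniformly in $y$,
$$|\log(w/\widetilde w)|\le C(\eta^2+s^2),\qquad \max(w,\widetilde w)\le Ce^{C|\eta|}.$$
The Kullback–Leibler divergence between the two conditional laws is
$$E\{w\log(w/\widetilde w)-w+\widetilde w\}\le\tfrac12E\{\max(w,\widetilde w)\log^2(w/\widetilde w)\}\le Cs^4 .$$

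Let $P_\theta$ and $\widetilde P_\theta$ be the laws, in the two models, of everything the procedure sees. Reveal each curve completely when it is opened. Given the past, a newly opened curve still has its conditional law given its response. The chain rule and data processing give $\mathrm{KL}(P_\theta,\widetilde P_\theta)\le CLs^4$. By Pinsker's inequality, $\mathrm{TV}(P_\theta,\widetilde P_\theta)\le C\sqrt{c_*}$.

*Information in the shift model.* Given $y_i$, curve $i$ is now Gaussian, with unchanged covariance and mean $S(y_i)\operatorname{Cov}\{X(t),\eta\}$. Apply Gram–Schmidt, under the centered law, to its successive readings, and call the normalized innovations $z_1,z_2,\dots$. A reading with zero innovation variance is a known function of earlier readings and may be ignored.

Each time point is chosen from the past. Given the past, $z_l$ is therefore normal with mean $S(y_i)\operatorname{Cov}(z_l,\eta)$ and variance one, where the covariance is evaluated at the realized time points. Moreover,
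$$\sum_l\operatorname{Cov}(z_l,\langle X,f_k\rangle)^2=\mathcal I_k(\mathcal T_i).$$
Let $\theta^k$ be $\theta$ with its $k$th sign reversed. The chain rule gives
$$\mathrm{KL}(\widetilde P_\theta,\widetilde P_{\theta^k})=2\widetilde E_\theta\sum_iS(y_i)^2\,\mathcal I_k(\mathcal T_i).$$
By (9) and the inequalities of Pinsker and Jensen,
$$\sum_k\frac{\alpha_k^2}{s^2}\,\mathrm{TV}(\widetilde P_\theta,\widetilde P_{\theta^k})\le C\sqrt{c_*}.$$

*Conclusion.* We use Assouad's argument (Tsybakov, 2009). Let $\widehat\theta_k$ be the sign of the $\Gamma$-inner product of $\widehat\beta$ and $f_k$. Bessel's inequality gives
$$\|\widehat\beta-\beta_\theta\|_\Gamma^2\ge\sum_k\alpha_k^2\mathbf 1\{\widehat\theta_k\ne\theta_k\}.$$
The two error probabilities of a test sum to at least one minus the total variation distance. The risk, averaged over $\theta$, is thus at least $s^2(\frac12-C\sqrt{c_*})$. Choose $c_*$ small. ∎

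### B.2. Proof of Theorem 3, apart from the logarithm

Since $T_\epsilon$ is a sum of two terms, it suffices to treat each separately. We may always take $L\le T$.

Fix a smooth nonzero $\phi\ge0$ with compact support in $(0,1)$. For an integer $M$, put $\phi_k(t)=\phi(Mt-k+1)$ and
$$X=c_0M^{-\nu}\sum_{k=1}^M\zeta_k\phi_k,\tag{10}$$
where $\zeta$ is a centered Gaussian vector with variances at most one. For $i\le\ell+1$, the $i$th derivative of $X$ has $L^4(P)$ norm at most $Cc_0M^{i-\nu}$. So Assumption 2 holds for small $c_0$. Each reading involves at most one $\zeta_k$.

*One global coefficient.* Take independent standard $\zeta_k$, $M=\lceil\epsilon^{-1/a}\rceil$, $d=1$ and $f_1\equiv1$. Then $s^2\asymp M^{-a}\asymp\epsilon$ and $\mathcal I_1(\mathcal T)\le s^2|\mathcal T|/M$. Since $a>1$, both parts of (9) hold when $T\le c\epsilon^{-1-1/a}$.

*Many local coefficients.* Take independent standard $\zeta_k$, $d=M=\lceil\epsilon^{-1/b}\rceil$ and $f_k=c_1M^{-q}\phi_k$. Assumption 1 holds for small $c_1$. Here $s^2\asymp M^{-b}\asymp\epsilon$ and $\alpha_k^2=s^2/M$. We have $\mathcal I_k\le\alpha_k^2$, and $\mathcal I_k=0$ unless cell $k$ is read. Therefore
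$$\sum_i\sum_k\alpha_k^2\,\mathcal I_k(\mathcal T_i)\le s^4M^{-2}\min(T,LM).$$
Since $b>2$, (9) holds when $T\le c\epsilon^{-1-2/b}$. It also holds when $L\le cn_\epsilon$.

*Measurement error.* For $\sigma>0$, take $X(t)\equiv\sqrt\epsilon\,\xi$ with $\xi$ standard normal, $d=1$ and $f_1\equiv1$. Then $s^2=\epsilon$ and $\mathcal I_1(\mathcal T)\le\epsilon^2|\mathcal T|/\sigma^2$. So (9) holds when $T\le c\sigma^2\epsilon^{-2}$.

In each case Lemma 4 gives risk at least $c\epsilon$.

### B.3. The critical case $a=2q$

Let $\{w_{jk}:j\ge0\}$ be a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$ of class $C^{q+1}$, with the scaling functions listed at level 0. For $|u|\le q$, the Sobolev norms satisfy $\|g\|_{H^u}^2\asymp\sum2^{2ju}\langle g,w_{jk}\rangle^2$ (Meyer, 1992). Put
$$Q=\epsilon^{-1/(4q)},\qquad \lambda_j=\min(\epsilon2^{2qj},\,2^{-2qj}),\qquad X=c_0\sum_{j,k}\sqrt{\lambda_j}\,\xi_{jk}w_{jk}\ \text{ on }[0,1],$$
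with independent standard normal $\xi_{jk}$.

Here $\ell=q-1$. The series and its first $q-1$ derivatives converge in $L^4(P)$, uniformly in $t$. Also
$$\operatorname{Var}\{X^{(q-1)}(t)-X^{(q-1)}(t')\}\le Cc_0^2\sum_j2^{-j}\min(1,2^{2j}|t-t'|^2)\le Cc_0^2|t-t'| .$$
So Assumption 2 holds for small $c_0$. Define
$$\varrho_{jk}(\mathcal T)=\operatorname{Var}\big[E\{\xi_{jk}\mid X(t),\,t\in\mathcal T\}\big].$$

**Lemma 5.** *For every finite $\mathcal T\subset[0,1]$,*
$$\sum_{j:\,2^j\le Q}2^{-2j}\sum_k\varrho_{jk}(\mathcal T)\le CQ^{-2}|\mathcal T| .$$

*Proof.* Assume that $\mathcal T$ is nonempty. Fix $(j,k)$ with $M=2^j\le Q$. Put $h=M/Q^2$, so that $h\le1/Q$ and $\lambda_j=\epsilon M^{2q}=h^{2q}$. Let $g_0=\sqrt{\lambda_j}\,w_{jk}$ and $B^2=\lambda_jM$. The function $g_0$ is supported in an interval $I$ with $|I|\asymp1/M$, and $\|g_0^{(i)}\|_\infty\le CBM^i$ for $i\le q$.

*Step 1: reduction to interpolation.* In the space $\ell^2$ of coefficients, $\varrho_{jk}$ is the squared norm of the projection of the $(j,k)$th unit vector onto the span of the evaluation vectors. Any vector with the same evaluations on $\mathcal T$ has the same projection. Hence, for every $g\in H^q(\mathbb R)$ that agrees with $g_0$ on $\mathcal T$,
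$$\varrho_{jk}\le\sum_{j',k'}\frac{\langle g,w_{j'k'}\rangle^2}{\lambda_{j'}}\le C\big(\|g^{(q)}\|^2+\epsilon^{-1}\|g\|_{H^{-q}}^2\big).\tag{11}$$
The last step uses $\|g\|_{H^q}\le C(\|g^{(q)}\|+\|g\|_{H^{-q}})$.

Let $\mathcal P$ be the polynomials of degree less than $q$. Suppose that $u$ is a sum of functions that are orthogonal to $\mathcal P$ and supported on non-overlapping intervals of length at most $\delta$. Subtracting a Taylor polynomial from a test function on each interval shows that
$$\|u\|_{H^{-q}}\le C\delta^q\|u\| .\tag{12}$$

Call the components of $\mathbb R\setminus\mathcal T$ gaps. A gap of length $\Delta$ is *short* if $\Delta\le h$, and *long* otherwise. Put $\Delta_*=\min(\Delta,1/Q)$. Let $E$ be the union of the short gaps, and let $I'$ be the interval concentric with $I$ and twice as long. We claim that
$$\varrho_{jk}\le CM|E\cap I|+CMh\sum h/\Delta_*,\tag{13}$$
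where the sum runs over long gaps with an endpoint in $I'$. If $|E\cap I|\ge|I|/2$, this follows from $\varrho_{jk}\le1$. Assume the contrary.

*Step 2: the short gaps.* Take a smooth cutoff $0\le\chi\le1$ that equals one on $I$, is supported inside $I'$, and has $\|\chi^{(i)}\|_\infty\le CM^i$. There is a unique $P\in\mathcal P$ for which
$$g_2=g_0\mathbf 1_E-\chi P\mathbf 1_{E^c}$$
is orthogonal to $\mathcal P$.

By the Remez inequality, $|P|\ge c\sup_{I'}|P|$ on $I$ outside a set of measure $|I|/4$. Testing $g_2$ against $P$ therefore gives
$$cM^{-1}\sup_{I'}P^2\le\int_{E^c}\chi P^2=\int_Eg_0P\le CB\,|E\cap I|\,\sup_{I'}|P| .$$
Thus $\sup_{I'}|P|\le CBM|E\cap I|\le CB$, and $\|g_2\|^2\le CB^2|E\cap I|$. The $q$th derivative of $g_2$, taken within gaps, has squared norm at most $CM^{2q}B^2|E\cap I|$. By (12) on $I'$, the contribution of $g_2$ to (11) is at most
$$C(M^{2q}+\epsilon^{-1}M^{-2q})B^2|E\cap I|\le CM|E\cap I| .$$

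*Step 3: the long gaps.* At each endpoint $t\in I'$ of a long gap, take the adjacent piece of that gap of length $\delta=\Delta_*/2$. On this piece place the polynomial of degree less than $3q$ with three properties:

- its derivatives of orders $0,\dots,q-1$ at $t$ equal those of $g_0+\chi P$;
- the same derivatives vanish at the other end of the piece;
- it is orthogonal to $\mathcal P$ on the piece.

This polynomial exists and is unique. Indeed, after rescaling to $[0,1]$, a solution of the homogeneous problem has the form $x^q(1-x)^qR(x)$ with $R\in\mathcal P$. It is orthogonal to $R$, so it vanishes. Since $M\delta\le1$, scaling bounds the polynomial by $CB$ and its $q$th derivative by $CB\delta^{-q}$.

Let $g_1$ be the sum of these pieces, and let $g=g_1+g_2$. At each point of $\mathcal T$, the one-sided derivatives of $g$ of orders $0,\dots,q-1$ equal those of $g_0$. So $g\in H^q$ and $g=g_0$ on $\mathcal T$.

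By (12), each piece contributes to (11) at most
$$CB^2(\delta^{1-2q}+\epsilon^{-1}Q^{-2q}\delta)\le CB^2\delta^{1-2q}\le CMh\,(h/\Delta_*)^{2q-1}.$$
Long gaps have $h\le\Delta_*$, so (13) follows.

*Step 4: summation.* At a fixed level, the intervals $I'$ have bounded overlap. Short gaps have $\Delta=\Delta_*$. Summing (13) over $k$ and dividing by $Mh=2^{2j}/Q^2$ gives
$$Q^22^{-2j}\sum_k\varrho_{jk}\le C\sum_{\text{gaps}}\min(\Delta_*/h,\ h/\Delta_*).$$
Since $h$ doubles with $j$, each gap contributes $O(1)$ to the sum over levels. There are at most $2|\mathcal T|$ gaps. ∎

To finish the proof of Theorem 3, use the $J_*\asymp\log(1/\epsilon)$ levels with $C\le2^j\le Q$. At each level choose $2^{j-1}$ wavelets supported in $[0,1]$, and put
$$f_{jk}=c_1J_*^{-1/2}\,2^{-j(q+1/2)}w_{jk}.$$
Assumption 1 holds for small $c_1$. The variables $\langle X,f_{jk}\rangle$ are independent, with $\alpha_{jk}^2=c_0^2c_1^2\epsilon/(J_*2^j)$. Hence $s^2\asymp\epsilon$.

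Measurement error can only reduce explained variance, so $\mathcal I_{jk}\le\alpha_{jk}^2\varrho_{jk}$. By Lemma 5,
$$\sum_i\sum_{j,k}\alpha_{jk}^2\,\mathcal I_{jk}(\mathcal T_i)\le\frac{C\epsilon^2T}{J_*^2Q^2}.$$
Since $Q^2=\epsilon^{-1/a}$, the second part of (9) holds when $T\le c\epsilon^{-1-1/a}\log^2(1/\epsilon)$. The first part then holds too, because $a\ge2$. Lemma 4 applies. ∎

### B.4. Proof of Theorem 4

(i) Theorem 3 gives the term $L^{-b/(b+1)}$. If $L<m^a$, this term dominates the other, so assume that $L\ge m^a$.

Use (10) with $M=2m$ and
$$\operatorname{Cov}(\zeta)=I-(1-\mu)\mathbf 1\mathbf 1^{\mathsf T}/(2m),\qquad 0<\mu\le1 .$$
Take $d=1$ and $f_1\equiv1$. Then $s^2\asymp\mu m^{-a}$.

The readings of a curve involve at most $m$ coordinates of $\zeta$. By exchangeability, the best predictor of $\sum_k\zeta_k$ from $m$ coordinates is a multiple of their sum. The squared correlation between the two sums is
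$$\frac{(m\mu)^2}{2m\mu\cdot m(1+\mu)/2}\le\mu .$$
Thus $\mathcal I_1\le s^2\mu$, and (9) holds for $\mu=c(m^a/L)^{1/2}$. Lemma 4 gives risk at least $c(Lm^a)^{-1/2}$.

Risk at most $\epsilon$ therefore requires $L\ge c\epsilon^{-1-1/b}$ and $Lm^a\ge c\epsilon^{-2}$. The cost bound follows from $Lm=L^{1-1/a}(Lm^a)^{1/a}$.

(ii) Use (10) with $M=2m$. At least $m$ cells have no grid point in their interior. Set $\zeta_k$ equal to one common standard normal variable on these cells, and to zero elsewhere. Then $X$ vanishes on the grid, and the observed data have the same law for $\beta\equiv1$ and $\beta\equiv-1$. One of the two risks is therefore at least $E\langle X,1\rangle^2\ge cm^{-2\nu}$. Combining this with $L\ge c\epsilon^{-1-1/b}$ gives the cost bound. ∎

### B.5. Proof of Theorem 1

Let $\rho$ be the right-hand side in Theorem 1. It is bounded by a constant.

For the upper bound, take $\epsilon=C'\rho$ with $C'$ large. If $\epsilon\le\epsilon_0$, then (1) shows that Algorithm 1 needs at most $n$ subjects and $T$ readings, and Theorem 2 applies. If $\epsilon>\epsilon_0$, the estimator zero has risk $O(\epsilon)$.

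For the lower bound, take $\epsilon=c'\rho$ with $c'$ small. One of the three terms of $\rho$ is at least $\rho/3$. Hence $n\le cn_\epsilon$ or $T\le cT_\epsilon$, and Theorem 3 applies. ∎
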